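# An Exact Characterization of Communicationless Cooperative Control for Robot Swarms with Small Private Errors and Fast Unsynchronized Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robots that cannot communicate must coordinate through rules that are fixed offline. If they all see the same state at the same instants, each can simulate a central controller. With private measurement errors and unsynchronized clocks, they may select incompatible maneuvers. This paper determines exactly from which states a deterministic, memoryless rule can still keep a swarm safe and bring it into a commonly known target set. The dynamics are smooth and control-affine, with compact convex input sets, and each agent measures the state of the whole swarm. A rule must work for all sufficiently fast clocks, all sufficiently small disturbances, and all errors that are sufficiently small relative to the hold times. For labeled agents with a common frame, such rules succeed from every compact set from which a robust centralized sampled controller succeeds. If the rule must be independent of labels or frames, as described by a compact symmetry group, the only additional condition is the existence of maneuvers that never lose a symmetry. For collision avoidance between double integrators, this condition excludes no asymmetric state. The result is qualitative: the tolerances are positive, but they may be very small.

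## I. INTRODUCTION

Two robots on a collision course can often pass each other on either side. Both maneuvers are safe, but only if the robots choose the same one. Near the boundary between the two choices, an arbitrarily small sensing error can make them disagree. Communication settles such disagreements. This paper asks which safe states must be given up when no communication is available.

### A. Centralized Approaches

Viability theory describes the states that a single decision maker can keep safe [1]. The required feedback is generally discontinuous. Clarke, Ledyaev, Sontag, and Subbotin showed that asymptotic controllability implies stabilizability by sample-and-hold feedback [2]. Suitable feedback laws tolerate measurement errors that are small relative to the hold time [3], [4]. Related constructions use patchy feedback [5] or semiconcave control Lyapunov functions [6]. In all these results, one measurement determines the entire input vector. Its components therefore never belong to different maneuvers.

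### B. Decentralized Approaches

Distributed predictive controllers obtain consistent decisions by exchanging plans or constraints, e.g., [7]. Kim et al. compute when agents must communicate in order to implement a given permissive safety controller [8]. Their analysis assumes a common state and a common clock.

### C. Decentralized Approaches without Communication

Reciprocal collision avoidance divides velocity restrictions between the agents [9]. Schildbach's Contingency Model-based Control (CMC) [10], the starting point of this paper, separates straight braking trajectories by bisecting planes. It guarantees recursive feasibility for double integrators with exact measurements and a synchronized clock. Nonlinear and heterogeneous agents, noise, unsynchronized clocks, deadlocks, and other contingency strategies are listed there as open questions. Studt and Schildbach treat nonlinear agents [11] and limited sensing ranges [12] by means of disjoint safe regions, with exact models and a common time step. These works give sufficient conditions for particular rules.

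Exact characterizations are known in distributed computing. There, the symmetry of the initial configuration determines which patterns anonymous robots can form [13], [14], and inaccurate movements have also been studied [15]. These robots are points without inertia or drift. Identity-free policies for symmetric planning problems appear in [16]. Another line of work transmits messages through the motion itself, e.g., [17].

### D. New Contribution

This paper gives a necessary and sufficient condition for the existence of a robust communicationless rule (Theorem 9). The condition involves open-loop maneuvers only. It applies to control-affine swarms with convex input sets, full-state sensing, and a commonly known task, for sufficiently fast clocks and sufficiently small errors and disturbances. In this setting, it has three consequences.

1. For labeled agents with a common frame, communication, memory, exact measurements, and synchronization together do not enlarge the set of feasible initial states.
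2. If labels or frames may not be used, the only loss comes from the inability to break a symmetry. For collision avoidance between double integrators, no asymmetric state is lost (Corollary 11).
3. In a planar head-on encounter, the straight braking of CMC is optimal among mirror-symmetric rules. Agreement on left and right reduces the required distance from quadratic to at most linear in the speed (Proposition 12).

The main step is a way to resolve disagreements without memory. Each agent selects its input near a restricted menu. The menus are designed so that no combination of choices is neutral between two competing plans. A second-order Lyapunov argument then shows that disagreements cannot stop the progress of the swarm, in whatever order the agents sample.

## II. NOTATION

The Euclidean norm and distance are $\|\cdot\|$ and $\operatorname{dist}$. Smooth means $C^\infty$. For a compact Lie group $\Gamma$ acting orthogonally on $\mathbb R^n$, the orbit of $x$ is $\Gamma x$, and its isotropy group is $\Gamma_x\triangleq\{\gamma\in\Gamma:\gamma x=x\}$. The state $x$ is *asymmetric* if $\Gamma_x$ is trivial. Invariance always refers to $\Gamma$.

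By the slice theorem, the isotropy groups near $x$ are conjugate to subgroups of $\Gamma_x$ [18, Ch. II, Sec. 5]. A compact Lie group is not isomorphic to a proper closed subgroup of itself. Hence, for all $y$ sufficiently close to $x$,

$$\Gamma_y\supseteq\Gamma_x\quad\Longrightarrow\quad\Gamma_y=\Gamma_x. \tag{1}$$

## III. COOPERATIVE SWARM CONTROL PROBLEM

The joint state $x\in\mathbb R^n$ of the agents $m=1,\dots,M$ obeys

$$\dot x=F(x,u)+d,\qquad F(x,u)\triangleq f(x)+\sum_{m=1}^M G^{(m)}(x)u^{(m)}=f(x)+G(x)u. \tag{2}$$

Agent $m$ chooses $u^{(m)}\in\mathcal U^{(m)}$, and $d$ is a disturbance. Write $\mathcal U\triangleq\prod_m\mathcal U^{(m)}$. The agents may be different, underactuated, and dynamically coupled.

**Assumption 1 (Dynamics).** The functions $f$ and $G$ are smooth. Each $\mathcal U^{(m)}$ is nonempty, compact, and convex.

**Assumption 2 (Symmetry).** A compact Lie group $\Gamma$ acts orthogonally on the states and the joint inputs, with $F(\gamma x,\gamma u)=\gamma F(x,u)$ for all $x,u$. Each $\gamma$ permutes the agents, $m\mapsto\gamma m$. It maps the input space of agent $m$ onto that of agent $\gamma m$, and $\mathcal U^{(m)}$ onto $\mathcal U^{(\gamma m)}$.

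A *rule* is a map $\kappa:\mathbb R^n\to\mathcal U$, possibly discontinuous, such that

$$\kappa(\gamma y)=\gamma\kappa(y)\qquad\forall\,\gamma\in\Gamma. \tag{3}$$

Thus $\Gamma$ lists the changes of labels and frames on which the physical input may not depend. The trivial group is always permitted, and it describes labeled agents with a common frame.

**Assumption 3 (Sensing and clocks).** For a tolerance $\varepsilon>0$, the swarm operates as follows.

(a) Agent $m$ has its own sampling instants $0\le t_0^{(m)}<t_1^{(m)}<\cdots\to\infty$, with $t^{(m)}_0\le\varepsilon$ and hold times $h_k^{(m)}\triangleq t_{k+1}^{(m)}-t_k^{(m)}\le\varepsilon$.

(b) At $t_k^{(m)}$, it obtains a private measurement $y$ with
$$\|y-x(t_k^{(m)})\|\le\varepsilon h_k^{(m)}.$$
It applies $\kappa^{(m)}(y)$ until its next sampling instant. Before $t_0^{(m)}$, it holds an arbitrary input in $\mathcal U^{(m)}$.

(c) The disturbance is measurable, with $\|d(t)\|\le\varepsilon$.

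Any resulting trajectory is an *$\varepsilon$-execution*. Clocks, errors, and disturbances may be chosen adversarially. For example, all hold times in an interval $[h,\varepsilon]$ and all errors up to $\varepsilon h$ are covered. On a compact set, a small sensor latency is a small measurement error, and a small model error is a small disturbance.

**Definition 4 (Task).** A task consists of open invariant sets $\mathcal T\subseteq\mathcal S\subseteq\mathbb R^n$, the target set and the safe set. A rule *solves the task* from a compact set $\mathcal X_0$ if there are $\varepsilon>0$, $\bar t\ge0$, and compact sets $\mathcal S'\subset\mathcal S$, $\mathcal T'\subset\mathcal T$ such that every $\varepsilon$-execution from $\mathcal X_0$ satisfies

$$x(t)\in\mathcal S'\quad\forall\,t\ge0,\qquad x(t)\in\mathcal T'\quad\forall\,t\ge\bar t. \tag{4}$$

Pure collision avoidance is the case $\mathcal T=\mathcal S$. For a smaller target set, (4) also excludes deadlocks outside of $\mathcal T$.

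For comparison, a *centralized controller* samples with a fixed period. It chooses and holds a joint input, which may be any function of the exact state history. It need not respect any symmetry. It solves the task if (4) holds, for some $\varepsilon,\bar t,\mathcal S',\mathcal T'$ as above, under all disturbances with $\|d\|\le\varepsilon$.

## IV. CONTINGENCY SETS AND CERTIFICATES

### A. Contingency Sets

A *maneuver* is a solution $z:[0,\tau]\to\mathbb R^n$ of (2), with $\tau>0$, $d=0$, and a measurable input in $\mathcal U$. It is *monotone* if it never loses a symmetry:
$$\Gamma_{z(s)}\subseteq\Gamma_{z(t)}\qquad\forall\,s\le t.$$
For the trivial group, every maneuver is monotone.

**Definition 5 (Kernel).** A *contingency set* is a compact invariant set $\mathcal C\subset\mathcal T$ such that, from each of its points, a monotone maneuver within $\mathcal T$ ends in $\operatorname{int}\mathcal C$. The *kernel* $\mathcal K_\Gamma$ consists of the states from which a monotone maneuver within $\mathcal S$ ends in the interior of some contingency set. For the trivial group, it is denoted $\mathcal K_1$.

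Finite unions of contingency sets are contingency sets. The maneuvers are joint open-loop plans, and no compatibility is required between the plans for neighboring states.

### B. Certificates

Let $\mathcal O$ and $\mathcal D$ be open invariant sets, and put $H(x,q)\triangleq\min_{u\in\mathcal U}q^{\mathrm T}F(x,u)$. A *certificate for $\mathcal O$ within $\mathcal D$* is a finite family of smooth invariant functions $V_1,\dots,V_N$ on $\mathbb R^n$ whose minimum $V$ has two properties:

- (C1) The set $\mathcal Q\triangleq\{V\le0\}$ is a compact subset of $\mathcal D$.
- (C2) If $x\in\mathcal Q\setminus\mathcal O$ and $V_\alpha(x)=V(x)$, then $H(x,\nabla V_\alpha(x))<0$.

A certificate will be referred to by its minimum. It remains a certificate if it is multiplied by a positive constant, or if $\mathcal O$ or $\mathcal D$ is enlarged. The union of two certificates is a certificate, because a function that is minimal in the union is minimal in its own family.

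The next proof uses the sequential composition of funnels [19]. Here the funnels surround group orbits, and they are joined at changes of isotropy.

**Lemma 6 (Certificates).** If a monotone maneuver $z$ within $\mathcal D$ ends in $\mathcal O$, then there is a certificate for $\mathcal O$ within $\mathcal D$ with $V(z(0))<0$.

*Proof.* Call a time $t$ certified if some certificate is negative at $z(t)$. The certified times form a relatively open subset of $[0,\tau]$. The final time is certified by the single function $1-2\varphi$, where $\varphi$ is smooth, invariant, compactly supported in $\mathcal O\cap\mathcal D$, and equal to $1$ at $z(\tau)$.

It suffices to show that the infimum $t^\star$ of the certified times is certified, since openness then gives $t^\star=0$. By monotonicity and (1), the isotropy is constant on an interval that starts at $t^\star$ and ends at a later, certified time. Rename this interval $[0,\tau]$. Let $\tilde V$ be a certificate for its final time, scaled so that $\tilde V(z(\tau))<-1-\tau$.

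The orbits $\Gamma z(t)$ are the images of embeddings of the same compact manifold $\Gamma/\Gamma_{z(0)}$. These embeddings and all their derivatives depend continuously on $t$. Hence the orbits have tubular neighborhoods of a common radius. In these neighborhoods, the nearest orbit point is unique, and
$$\varrho(x,t)\triangleq\operatorname{dist}(x,\Gamma z(t))^2$$
is smooth in $x$, with a gradient that is jointly continuous in $(x,t)$.

Choose $r>0$ below this radius such that the closed $r$-neighborhood of $\Gamma z([0,\tau])$ lies in $\mathcal D$, and such that $\tilde V<-1-\tau$ within distance $r$ of $\Gamma z(\tau)$. Let $L$ be a Lipschitz constant of $F(\cdot,u)$, for all $u\in\mathcal U$, on a ball containing these neighborhoods. Let $\chi$ be smooth and nondecreasing, with $\chi(s)=s$ for $s\le\tau+2$, and constant for $s\ge\tau+3$. Define
$$\Psi_t(x)\triangleq\chi\Big(\frac{\tau+4}{r^2}\,e^{2L(\tau-t)}\varrho(x,t)\Big)-1-t.$$
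Each $\Psi_t$ is smooth and invariant on $\mathbb R^n$, and $\Psi_t(x)\le0$ implies $\varrho(x,t)<r^2$.

Suppose that
$$\Psi_t(x)\le\min\Big\{0,\ \tilde V(x),\ \min_{t'\in[0,\tau]}\Psi_{t'}(x)\Big\}. \tag{5}$$
Then $t<\tau$, since otherwise $\tilde V(x)<-1-\tau\le\Psi_t(x)$. Let $\gamma z(t)$ be the orbit point nearest to $x$. Let $y(s)$ start at $x$ and follow the input $\gamma u(t+s)$, where $u$ is the input of $z$. For small $s>0$, Gronwall's inequality gives $\varrho(y(s),t+s)\le e^{2Ls}\varrho(x,t)$. Therefore
$$\Psi_{t+s}(y(s))\le\Psi_t(x)-s\le\Psi_{t+s}(x)-s.$$
Moreover, $y(s)-x=sF(x,\bar u_s)+o(s)$, where $\bar u_s\in\mathcal U$ is the average input. Dividing by $s$ and using the joint continuity of the gradient yields
$$H(x,\nabla\Psi_t(x))\le-1. \tag{6}$$

Now add to the family of $\tilde V$ the functions $\Psi_t$, for $t$ in a finite grid containing $0$. Property (C1) holds, and $\Psi_0(z(0))=-1$. Property (C2) can fail only for an added function. If it failed for arbitrarily fine grids, a subsequence of the offending pairs $(x,t)$ would converge to a pair that satisfies (5) and $H(x,\nabla\Psi_t(x))\ge0$. This contradicts (6). ∎

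## V. CONSTRUCTION OF THE RULE

### A. Input Menus

A scalar example shows the idea. Let $\dot x=u^{(1)}+u^{(2)}$ with $|u^{(m)}|\le1$, and suppose that $x$ must move away from zero. If each agent applies the sign of its measurement, then errors of opposite signs can hold the state at zero forever. If the agents use the inputs $1$ and $-\frac12$ instead, the possible sums are $2$, $\frac12$, and $-1$. A disagreement now moves the state out of the ambiguous region. The general construction must achieve this for all competing plans at once, with state-dependent control authority and without labels.

Fix a certificate for $\mathcal O$ with $\mathcal Q\neq\emptyset$. Define vectors $\ell,\xi^{(m)}\in\mathbb R^N$ by
$$\ell_\alpha(x,u)\triangleq\nabla V_\alpha(x)^{\mathrm T}F(x,u),\qquad \xi^{(m)}_\alpha(x,w)\triangleq\nabla V_\alpha(x)^{\mathrm T}G^{(m)}(x)w.$$
Thus $\ell$ contains the rates of change of the $V_\alpha$, and $\xi^{(m)}$ is the contribution of agent $m$. Its range $\Xi^{(m)}(x)\triangleq\xi^{(m)}(x,\mathcal U^{(m)})$ is compact and convex. By invariance,
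$$\xi^{(\gamma m)}(\gamma x,\gamma w)=\xi^{(m)}(x,w),\qquad \ell(\gamma x,\gamma u)=\ell(x,u). \tag{7}$$

By compactness, there is an $\eta\in(0,1]$ such that (C2) holds with $H\le-6\eta$. Choose $B\ge1$ with $|\ell_\alpha|\le B/2$ on $\mathcal Q\times\mathcal U$ for all $\alpha$. Two indices $\alpha,\beta$ are *in conflict* at $x$ if
$$\max_{u\in\mathcal U}|\ell_\alpha(x,u)-\ell_\beta(x,u)|\ge\eta.$$

**Lemma 7 (Menus).** There are compact sets $\mathcal A^{(m)}\subseteq\{(x,\xi):x\in\mathcal Q,\ \xi\in\Xi^{(m)}(x)\}$ with the following properties.

(a) If $(x,\xi)\in\mathcal A^{(m)}$, then $(\gamma x,\xi)\in\mathcal A^{(\gamma m)}$.

(b) For $x\in\mathcal Q$, every point of $\Xi^{(m)}(x)$ is within $\eta/M$, in the maximum norm, of some $\xi$ with $(x,\xi)\in\mathcal A^{(m)}$.

(c) If $u\in\mathcal U$ and $(x,\xi^{(m)}(x,u^{(m)}))\in\mathcal A^{(m)}$ for all $m$, then $\ell_\alpha(x,u)\ne\ell_\beta(x,u)$ for every pair in conflict at $x$.

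*Proof.* Make a finite list in which each pair $\alpha<\beta$ occurs $M+1$ times. Assign to its $j$-th entry the scale $\delta_j$, where
$$\delta_1\triangleq\frac{\eta}{16BM},\qquad\delta_{j+1}\triangleq\delta_j^3.$$
For the pair $(\alpha,\beta)$ of entry $j$, put
$$b_j(x)\triangleq\min_{u\in\mathcal U}(\ell_\alpha-\ell_\beta)(x,u),\qquad a_j^{(m)}(x,\xi)\triangleq\xi_\alpha-\xi_\beta-\min_{\xi'\in\Xi^{(m)}(x)}(\xi'_\alpha-\xi'_\beta).$$
On $\Xi^{(m)}(x)$, the function $a_j^{(m)}$ ranges over an interval $[0,r_j^{(m)}(x)]$. Let $R_j\triangleq\sum_m r_j^{(m)}$. All of these functions are continuous. Where $R_j>0$, define
$$e_j^{(m)}\triangleq a_j^{(m)}+\frac{r_j^{(m)}}{R_j}\Big(b_j-\frac{\delta_j^2}{2}\Big).$$
Since $\mathcal U$ is a product, $\ell_\alpha-\ell_\beta=b_j+\sum_m a_j^{(m)}$. Hence
$$\sum_m e_j^{(m)}=\ell_\alpha-\ell_\beta-\frac{\delta_j^2}{2}. \tag{8}$$

Let $\mathcal A^{(m)}$ consist of the pairs with $x\in\mathcal Q$ and $\xi\in\Xi^{(m)}(x)$ that satisfy
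$$\operatorname{dist}\big(e_j^{(m)}(x,\xi),\,\delta_j^2\mathbb Z\big)\le\frac{\delta_j^2}{4M} \tag{9}$$
for every $j$ with $r_j^{(m)}(x)>\delta_j$. The violating pairs form a relatively open set, so $\mathcal A^{(m)}$ is compact. Property (a) follows from (7).

For (b), start at any $\xi\in\Xi^{(m)}(x)$ and process the entries in increasing order. Skip entry $j$ if $r_j^{(m)}\le\delta_j$. Otherwise, consider the set
$$(1-\delta_j)\xi+\delta_j\Xi^{(m)}(x)\subseteq\Xi^{(m)}(x).$$
On this set, $e_j^{(m)}$ covers an interval of length $\delta_jr_j^{(m)}>\delta_j^2$. Replace $\xi$ by a point of the set with $e_j^{(m)}\in\delta_j^2\mathbb Z$. This moves $\xi$ by at most $B\delta_j$ in the maximum norm. All later steps together move it by at most $2B\delta_j^3$. They change $e_j^{(m)}$ by at most $4B\delta_j^3\le\delta_j^2/(4M)$, so (9) holds at the end. The total displacement is at most $2B\delta_1\le\eta/M$.

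For (c), suppose that a pair $\alpha<\beta$ in conflict has $\ell_\alpha(x,u)=\ell_\beta(x,u)$. The numbers $b_j$, $r_j^{(m)}$, and $R_j$ are the same for all $M+1$ entries of this pair. The range $[b_j,b_j+R_j]$ of $\ell_\alpha-\ell_\beta$ contains zero and a number of modulus at least $\eta$. Thus $-R_j\le b_j\le0$ and $R_j\ge\eta\geq\delta_j^2$. It follows that $|e_j^{(m)}|\le2r_j^{(m)}$.

The $M+1$ intervals $(\delta_j^3,\delta_j]$ of these entries are disjoint. Choose one that contains none of the $M$ numbers $r_j^{(m)}$. For this $j$, an agent with $r_j^{(m)}>\delta_j$ satisfies (9) by definition. Every other agent satisfies (9) because $|e_j^{(m)}|\le2\delta_j^3$. Hence the sum (8) is within $\delta_j^2/4$ of $\delta_j^2\mathbb Z$. But this sum equals $-\delta_j^2/2$, a contradiction. ∎

Define the distance from the menu,
$$\Delta^{(m)}(x,w)\triangleq\operatorname{dist}\big((x,\xi^{(m)}(x,w)),\,\mathcal A^{(m)}\big).$$
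The states in $\mathcal Q$ at which a given pair is in conflict form a compact set. By Lemma 7(c), there is therefore a $c>0$ such that
$$|\ell_\alpha(x,u)-\ell_\beta(x,u)|+\sum_m\Delta^{(m)}(x,u^{(m)})\ge2c \tag{10}$$
for all $x\in\mathcal Q$, all $u\in\mathcal U$, and all pairs in conflict at $x$. Put $\Lambda\triangleq(B+2\eta)/c$.

### B. Algorithm

For a parameter $\sigma\in(0,1]$, introduce the smoothed minimum and its weights,
$$W\triangleq-\sigma\log\sum_\alpha e^{-V_\alpha/\sigma},\qquad\pi_\alpha\triangleq\frac{e^{-V_\alpha/\sigma}}{\sum_\beta e^{-V_\beta/\sigma}}.$$
Then $|W-V|\le\sigma\log N$ and $\nabla W=\sum_\alpha\pi_\alpha\nabla V_\alpha$. The cost of agent $m$ is
$$J^{(m)}(x,w)\triangleq\pi(x)^{\mathrm T}\xi^{(m)}(x,w)+\Lambda\,\Delta^{(m)}(x,w). \tag{11}$$

> **Rule for agent $m$, at each of its own sampling instants**
>
> 1. Take a measurement $y$.
> 2. Minimize $J^{(m)}(y,w)$ over $w\in\mathcal U^{(m)}$.
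> 3. Among the minimizers, keep those with the lexicographically smallest vector $\xi^{(m)}(y,w)$. Apply and hold the one of least norm.

The cost depends on $w$ only through $\xi^{(m)}$. The set kept in step 3 is therefore nonempty, compact, and convex, and its element of least norm is unique. By (7) and Lemma 7(a), the resulting map $\kappa$ satisfies (3).

## VI. SYSTEM-THEORETICAL ANALYSIS

The function $W$ need not decrease where several plans compete. The next proof shows that its rate of change, plus the menu penalty, then falls rapidly. This sum also serves as a common potential for the agents, in the sense of [20]. Up to the measurement error, no individual update can increase it.

**Lemma 8 (Descent).** There are $\sigma,\varepsilon\in(0,1]$ with the following property. Suppose that the clocks, errors, and disturbances obey Assumption 3, that $x(t)\in\mathcal Q\setminus\mathcal O$ on $[t',t'']$, and that all inputs selected during this interval follow the rule. Then
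$$V(x(t''))\le V(x(t'))+1-\eta\,(t''-t'). \tag{12}$$

*Proof.* Let $C$ denote constants that depend on the model, the certificate, and the menus, but not on $\sigma$, $\varepsilon$, or the execution. Define
$$E(x,u)\triangleq\pi^{\mathrm T}\ell+\Lambda\sum_m\Delta^{(m)}=\nabla W^{\mathrm T}f+\sum_mJ^{(m)}(x,u^{(m)}),$$
and the variance of the rates,
$$\Sigma(x,u)\triangleq\sum_\alpha\pi_\alpha(\ell_\alpha-\pi^{\mathrm T}\ell)^2=\sum_{\alpha<\beta}\pi_\alpha\pi_\beta(\ell_\alpha-\ell_\beta)^2.$$
On a ball containing the unit neighborhood of $\mathcal Q$, each $J^{(m)}(\cdot,w)$ has Lipschitz constant $C/\sigma$. The Lipschitz constants of $\ell(\cdot,u)$ and $\Delta^{(m)}(\cdot,w)$ there are at most $C$.

During the first $\varepsilon$ time units, $V$ changes by at most $C\varepsilon$. Steps 1–4 concern the rest of the interval, if any. There, every held input has been selected by the rule at or after $t'$.

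*Step 1: The held inputs are nearly optimal.* Each held input minimizes $J^{(m)}(y,\cdot)$ for some $y$ within $C\varepsilon$ of the current state $x$. Since $E$ is additive over the agents,
$$E(x,u)\le\min_{u'\in\mathcal U}E(x,u')+C\varepsilon/\sigma.$$
Require $C\varepsilon/\sigma\le\eta$. By Lemma 7(b), any joint input can be replaced by one with zero penalty, at a cost of at most $\eta$ in $\pi^{\mathrm T}\ell$. Hence
$$\pi^{\mathrm T}\ell(x,u)+\Lambda\sum_m\Delta^{(m)}\le\min_{u'\in\mathcal U}\pi^{\mathrm T}\ell(x,u')+2\eta. \tag{13}$$
In particular, $\sum_m\Delta^{(m)}\le(B+2\eta)/\Lambda=c$. By (10), every pair in conflict satisfies $|\ell_\alpha-\ell_\beta|\ge c$ at the held input.

*Step 2: Lack of descent forces a large variance.* Choose $\alpha$ with $V_\alpha(x)=V(x)$, so that $\pi_\alpha\ge1/N$. Let $\omega$ be the total weight of the indices in conflict with $\alpha$ at $x$. Step 1 gives $\Sigma\ge c^2\omega/N$.

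By (C2), some $u'$ has $\ell_\alpha(x,u')\le-6\eta$. At this input, the indices not in conflict with $\alpha$ have rates at most $-5\eta$. The others have rates at most $-6\eta+B$. Thus $\pi^{\mathrm T}\ell(x,u')\le-5\eta+B\omega$. Together with (13), this yields
$$\pi^{\mathrm T}\ell(x,u)\le-3\eta+\Theta\,\Sigma(x,u),\qquad\Theta\triangleq BN/c^2. \tag{14}$$

*Step 3: Evolution between samples.* While $u$ is constant,
$$\dot\pi_\alpha=-\frac{\pi_\alpha}{\sigma}\Big(\ell_\alpha-\pi^{\mathrm T}\ell+(\nabla V_\alpha-\nabla W)^{\mathrm T}d\Big).$$
Consequently, almost everywhere,
$$\dot W\le\pi^{\mathrm T}\ell+C\varepsilon,\qquad\dot E\le-\frac{\Sigma}{\sigma}+\frac{C\varepsilon}{\sigma}+C.$$
Consider
$$\Phi(x,u)\triangleq W(x)+\sigma\Theta E(x,u).$$
By (14), the variance terms cancel in its derivative, so
$$\dot\Phi\le-3\eta+C(\sigma+\varepsilon). \tag{15}$$

*Step 4: Jumps at samples.* Suppose that agent $m$ replaces $w^-$ by $w^+=\kappa^{(m)}(y)$. Since $J^{(m)}(y,w^+)\le J^{(m)}(y,w^-)$,
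$$J^{(m)}(x,w^+)-J^{(m)}(x,w^-)\le\frac C\sigma\|x-y\|\le\frac C\sigma\,\varepsilon h_k^{(m)}.$$
So $\Phi$ increases by at most $C\varepsilon h_k^{(m)}$. Simultaneous updates simply add, because $E$ is additive. For each agent, the hold times that begin in $(t'+\varepsilon,t'']$ sum to at most $t''-t'$. All jumps together thus increase $\Phi$ by at most $C\varepsilon(t''-t')$.

Finally, $|\Phi-V|\le C\sigma$ on $\mathcal Q\times\mathcal U$. Combining this with (15), the jumps, and the initial part of the interval gives
$$V(x(t''))-V(x(t'))\le C(\sigma+\varepsilon)+\big(-3\eta+C(\sigma+\varepsilon)\big)(t''-t').$$
Choose first $\sigma$ and then $\varepsilon$ sufficiently small. Then the requirement of Step 1 is met and (12) follows. ∎

**Theorem 9 (Exact characterization).** Under Assumptions 1–3, consider a task $(\mathcal S,\mathcal T)$ and a nonempty compact set $\mathcal X_0$.

(a) Some rule solves the task from $\mathcal X_0$ if and only if $\mathcal X_0\subseteq\mathcal K_\Gamma$.

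(b) In that case, let $\mathcal C_0$ be any contingency set. The rule can be chosen so that the guarantee persists if an agent applies an arbitrary admissible input whenever its measurement lies in $\mathcal C_0$. If $\mathcal T=\mathcal S$, one may take $\mathcal C_0\supseteq\mathcal X_0$.

(c) If a centralized controller solves the task from $\mathcal X_0$, then $\mathcal X_0\subseteq\mathcal K_1$. For trivial $\Gamma$, some rule therefore solves it as well.

*Proof. Sufficiency.* Let $\mathcal X_0\subseteq\mathcal K_\Gamma$. For each point of $\mathcal X_0$, Lemma 6 provides a certificate within $\mathcal S$, for the interior of some contingency set, that is negative near this point. Finitely many of these neighborhoods cover $\mathcal X_0$. Let $\mathcal C$ be the union of $\mathcal C_0$ and the corresponding contingency sets, and let $\mathcal O\triangleq\operatorname{int}\mathcal C$.

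The union of the selected certificates is a certificate $V'$ for $\mathcal O$ within $\mathcal S$, negative on $\mathcal X_0$. Since $\mathcal C$ is a contingency set, the same argument gives a certificate $V''$ for $\mathcal O$ within $\mathcal T$, negative on $\mathcal C$. Scale $V'$ so that $V'\le-3$ on $\mathcal X_0$, and put $\nu\triangleq\min V'\le-3$. Scale $V''$ so that $V''<\nu-2$ on $\mathcal C$.

Apply Section V and Lemma 8 to $V\triangleq\min\{V',V''\}$. The compact set $\mathcal C$ has a positive distance from $\{V\ge\nu-2\}$. Reduce $\varepsilon$ so that no measurement of a state in the latter set lies in $\mathcal C$. Then (12) holds on every time interval on which $\nu-2\le V\le0$, even with the freedom granted in (b).

On such an interval, $V$ rises by at most $1$. An execution that starts with $V\le-3$ therefore never reaches $V=0$, and it stays in $\mathcal S'\triangleq\mathcal Q$. By (12), it enters $\{V<\nu-2\}$ by the time $\bar t\triangleq(1-\nu)/\eta$. Afterwards, it remains in the compact set $\mathcal T'\triangleq\{V\le\nu-1\}$. Since $V'\ge\nu$ everywhere, $\mathcal T'\subseteq\{V''\le0\}\subset\mathcal T$.

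*Necessity.* Let $\kappa$ solve the task. Consider only the $\varepsilon$-executions from $\mathcal X_0$ in which all agents share their sampling instants and measurements, starting at time $0$. Let $\mathcal R$ be the set of their states at sampling instants $t_k\ge\bar t$. Its closure $\overline{\mathcal R}$ lies in $\mathcal T'$.

The first claim is that $\mathcal C\triangleq\Gamma\overline{\mathcal R}$ is a contingency set. Take $x\in\overline{\mathcal R}$, and let $z$ start at $x$ with the constant input $\kappa(x)$. By (3), $\Gamma_x$ fixes this input, so $\Gamma_{z(t)}\supseteq\Gamma_x$. By (1), there is an $h\in(0,\varepsilon]$ such that $z$ has constant isotropy and stays in $\mathcal T$ on $[0,h]$.

For $x'\in\mathcal R$ close to $x$, and any $x''$ close to $z(h)$, consider the path
$$z(t)+\Big(1-\frac th\Big)(x'-x)+\frac th\big(x''-z(h)\big),\qquad0\le t\le h. \tag{16}$$
It solves (2) with the input $\kappa(x)$ and a disturbance of norm at most $\varepsilon$. Also, $x$ is an admissible measurement of $x'$ for the hold time $h$. An execution that arrives at $x'$ can thus be continued along (16), and so $x''\in\mathcal R$. Hence $z(h)\in\operatorname{int}\mathcal C$. The other points of $\mathcal C$ follow by symmetry, which proves the claim.

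If $\mathcal T=\mathcal S$, take $\bar t=0$ and $\mathcal T'=\mathcal S'$. Then $\mathcal C\supseteq\mathcal X_0$, which completes (b).

It remains to reach $\mathcal C$ from any point of $\mathcal X_0$ by a monotone maneuver. Run the rule with common sampling instants, and without errors or disturbances. Take each new sample after $\varepsilon$ time units, or earlier, at the first time the isotropy grows. During a hold, the isotropy contains its value at the last sample. By (1), the times at which it is strictly larger form a closed set, so this first time is well defined.

If $\Gamma_x\subsetneq\Gamma_y$, the subspace fixed by $\Gamma_y$ is strictly smaller than that fixed by $\Gamma_x$, because it does not contain $x$. Hence the isotropy grows at most $n$ times, and the sampling instants tend to infinity. This execution is monotone and stays in $\mathcal S'$ for all $t\ge0$. It reaches $\mathcal R\subseteq\mathcal C$, and one further monotone maneuver leads into $\operatorname{int}\mathcal C$. This proves (a).

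*Centralized controllers.* Define $\mathcal R$ in the same way for a centralized controller with period $h$. For $x\in\overline{\mathcal R}$, choose executions with sampled states $x_j\in\mathcal R$, $x_j\to x$. Along a subsequence, the inputs $u_j$ selected at these states converge to some $u\in\mathcal U$. The undisturbed continuations stay in $\mathcal T'$, and so does their limit, the maneuver $z$ from $x$ with the input $u$ on $[0,h]$.

For large $j$ and $x''$ near $z(h)$, the path (16) with $x'=x_j$ solves (2) with the input $u_j$ and an admissible disturbance. Thus $z(h)\in\operatorname{int}\mathcal R$, and $\overline{\mathcal R}$ is a contingency set for the trivial group. Every undisturbed execution from $\mathcal X_0$ reaches it within $\mathcal S$. This proves (c). ∎

A centralized plan from an asymmetric state may pass through symmetric states and leave them again. The next result shows that this is never needed to reach an open invariant set. The argument adapts Kleiner's lemma, by which the isotropy is constant in the interior of a shortest geodesic between two orbits [21].

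**Proposition 10 (Asymmetric states).** Suppose that a maneuver $z$ within $\mathcal S$ leads from an asymmetric state into an open invariant set $\mathcal O$. Then so does a maneuver that consists of asymmetric states only. Hence an asymmetric state lies in $\mathcal K_\Gamma$ if and only if some maneuver within $\mathcal S$, monotone or not, leads from it into the interior of a contingency set.

*Proof.* Let $\mathcal Z\triangleq\Gamma z([0,\tau])$, and choose $r>0$ such that its closed $2r$-neighborhood lies in $\mathcal S$. Multiply $F$ by a smooth, compactly supported radial function that equals $1$ on this neighborhood. Then $\|F\|\le\bar F$ on $\mathbb R^n\times\mathcal U$ for some $\bar F>0$.

Choose smooth invariant functions $\varphi,\psi$ with values in $[0,1]$ as follows. The function $\varphi$ vanishes on $\mathcal Z$ and equals $1$ outside its $r$-neighborhood. The function $\psi$ vanishes at $z(\tau)$ and equals $1$ outside $\mathcal O$. For $\theta>0$ and $x(0)=z(0)$, minimize
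$$\int_0^\tau\Big(\frac\theta2\|u\|^2+\varphi(x)\Big)\,dt+\psi(x(\tau)).$$
A minimizer $(x,u)$ exists, since $F$ is affine in $u$, the cost is convex in $u$, and $\mathcal U$ is compact and convex [22]. Comparison with $z$ shows that its cost is $O(\theta)$. Leaving the $2r$-neighborhood costs at least $r/\bar F$, and missing $\mathcal O$ costs at least $1$. For small $\theta$, the minimizer is therefore a maneuver of the original system, within $\mathcal S$, that ends in $\mathcal O$.

Pontryagin's principle for a free endpoint [22] gives a costate $q$ with $q(\tau)=\nabla\psi(x(\tau))$ and, almost everywhere,
$$\dot q=-\partial_xF(x,u)^{\mathrm T}q-\nabla\varphi(x),\qquad u=\operatorname{proj}_{\mathcal U}\big(-G(x)^{\mathrm T}q/\theta\big). \tag{17}$$
Fix $s\in[0,\tau]$ and $\gamma\in\Gamma_{x(s)}$. Replacing $(x,u)$ by $(\gamma x,\gamma u)$ after time $s$ yields another minimizer. Its costate $q_\gamma$ has $q_\gamma(s)=\gamma q(s)$. On $[0,s]$, it satisfies (17) for the original pair $(x,u)$.

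For fixed $(x,u)$, both conditions in (17) are preserved under convex combinations of costates. The Haar average of $\gamma q(s)$ over $\Gamma_{x(s)}$ is a finite convex combination of such points, by Carathéodory's theorem. So some $\bar q$ satisfies (17) on $[0,s]$ and has a value $\bar q(s)$ that is fixed by $\Gamma_{x(s)}$.

After eliminating $u$, the pair $(x,\bar q)$ solves an autonomous, locally Lipschitz differential equation that commutes with $\Gamma$. By backward uniqueness, $\Gamma_{x(s)}$ fixes $x(0)$. It is therefore trivial. ∎

## VII. EXAMPLES

### A. Double Integrator Swarms

Consider the robots of [10] in continuous time, in two or three dimensions:
$$\dot p^{(m)}=v^{(m)},\qquad\dot v^{(m)}=u^{(m)},\qquad\|u^{(m)}\|\le\bar a.$$
The set $\mathcal S$ requires pairwise distances above $2\rho$, speeds below $\bar v$, and positions in a known open workspace. Let $\Gamma$ be any closed group of rotations, reflections, and relabelings that fix the origin and preserve $\mathcal S$. A *standstill* is a state with $v=0$.

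**Corollary 11 (Stopping maneuvers).** (a) The kernel contains every state from which a monotone maneuver within $\mathcal S$ reaches a standstill in $\mathcal T$. From an asymmetric state, monotonicity is not required.

(b) If $\mathcal T=\mathcal S$, then $\mathcal K_\Gamma$ consists exactly of the states from which a monotone maneuver within $\mathcal S$ reaches a standstill. It contains every asymmetric state of $\mathcal K_1$.

*Proof.* (a) Let $(p_0,0)\in\mathcal T$, and put $\Pi(p)\triangleq\frac12\operatorname{dist}(p,\Gamma p_0)^2$. For small $r>0$, the set $\mathcal C\triangleq\{\Pi(p)+\frac12\|v\|^2\le r^2\}$ lies in $\mathcal T$. On this set, the feedback $u=-\nabla\Pi(p)-v$ is smooth and admissible. Its flow is injective and commutes with $\Gamma$, so it preserves isotropy groups.

The energy that defines $\mathcal C$ has the derivative $-\|v\|^2$. On the boundary, $v$ cannot vanish on a time interval, because this would imply $\nabla\Pi=0$ and hence $\Pi=0$. Thus $\mathcal C$ is a contingency set with $(p_0,0)$ in its interior. Definition 5 and Proposition 10 give the claims.

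(b) From a state in $\mathcal K_\Gamma$, a monotone maneuver reaches an interior point $(p,v)$ of a contingency set. For some $\lambda\in(0,1)$, this set also contains $(p,v/\lambda)$, which thus lies in $\mathcal K_\Gamma$. The proof of Theorem 9 provides a monotone trajectory $(\hat p(s),\hat v(s))$, $s\ge0$, within $\mathcal S$ from this state.

Follow the same positions with the time change
$$s(t)=\lambda t-\tfrac12\mu t^2,\qquad\mu\triangleq(1-\lambda^2)\bar a/\bar v,\qquad 0\le t\le\lambda/\mu.$$
The new trajectory starts at $(p,v)$, stays in $\mathcal S$, and ends at a standstill. Each acceleration is at most $\lambda^2\bar a+\mu\bar v=\bar a$. Scaling the velocities by a positive factor preserves the isotropy, and setting them to zero can only enlarge it. So the maneuver is monotone.

For the last statement, apply this argument to the trivial group, and then use (a). ∎

### B. Head-on Encounter

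Take two such robots in the free plane, with $\mathcal T=\mathcal S$ and
$$p^{(1)}=-p^{(2)}=\tfrac12(D,w),\qquad v^{(1)}=-v^{(2)}=(-v_0,0).$$
Here $D>2\rho$ is the longitudinal gap, $w$ is the lateral offset, and $0<v_0<\bar v$.

**Proposition 12 (Braking and swerving).** (a) Let $\Gamma$ contain all rotations, reflections, and relabelings. For $w=0$, the state lies in $\mathcal K_\Gamma$ if and only if $D>2\rho+v_0^2/\bar a$.

(b) Let $\Gamma$ contain all rotations and relabelings, but no reflections. The state lies in $\mathcal K_\Gamma$, for every $w$, if
$$D>2\sqrt{\rho^2+2\rho v_0^2/\bar a}.$$

(c) If $D<v_0^2/\bar a$, then no continuous rule solves the task from the segment $|w|\le2v_0^2/\bar a$, even for trivial $\Gamma$.

*Proof.* (a) The reflection in the bisecting line, combined with the exchange of the robots, fixes the state. Along a monotone maneuver within $\mathcal S$, each robot must therefore stay more than $\rho$ away from this line. It advances by at least $v_0^2/(2\bar a)$ before it can stop. Straight braking attains this bound and is monotone. Apply Corollary 11(b).

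(b) Let $w\ge0$; the other case is analogous. Robot 1 turns along the circle of radius $r_0\triangleq v_0^2/\bar a$ around $(D/2,\,w/2+r_0)$. The distance of this circle from the origin is at least $\sqrt{D^2/4+r_0^2}-r_0>\rho$. From the point nearest to the origin, the robot brakes along the tangent. Robot 2 follows $p^{(2)}=-p^{(1)}$. Throughout, the isotropy consists of the identity and the half turn combined with the exchange. So the maneuver is monotone, and Corollary 11(a) applies.

(c) Use a common fixed sampling period, without errors or disturbances. Under a continuous rule, the trajectories depend continuously on $w$. The longitudinal gap decreases strictly up to time $v_0/\bar a$, and it vanishes before then, at a time that is continuous in $w$. At this time, the lateral gap differs from $w$ by at most $v_0^2/\bar a$. It thus has opposite signs at the two ends of the segment, and for some $w$ the robots collide. ∎

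For $\rho=1\,\mathrm m$, $\bar a=3\,\mathrm{m/s^2}$, and $v_0=30\,\mathrm{m/s}$, the bound in (a) is $302\,\mathrm m$, while $49.1\,\mathrm m$ suffices in (b). At the latter distance, Theorem 9 supplies a single robust rule for the entire segment in (c), on which every continuous rule fails.

### C. Discussion

Theorem 9 compares sets of initial states. It does not compare tolerances, and a centralized controller may withstand much larger errors and disturbances. The scales in Lemma 7 decrease doubly exponentially, and the certificate requires centralized planning offline. The construction is thus an existence proof, and no practical efficiency is claimed.

As in [10], each agent measures the whole swarm. In addition, the safe set and the target set must be known to all agents. Theorem 9(b) lets the agents pursue private objectives inside $\mathcal C_0$, but it does not guarantee that they reach private targets. Finally, the necessity of monotone maneuvers concerns rules that satisfy (3) and work for all sufficiently fast clocks. It does not cover agents that break ties by random bits or by a private frame.

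## VIII. CONCLUSION

For control-affine swarms with convex input sets and full-state sensing, a robust communicationless rule exists exactly on the compact subsets of the kernel $\mathcal K_\Gamma$. Sufficiently small private errors and sufficiently fast unsynchronized clocks cost no initial states. Independence of labels and frames costs only what cannot be achieved by monotone maneuvers. For double integrators, this supports the premise of CMC that safety can be based on a stopping plan, provided that joint and curved stopping maneuvers are admitted.

Quantitative questions remain open. These include the best possible dependence of the tolerance on the number of agents, and the corresponding kernels for disturbances of a prescribed size, limited sensing ranges, and private constraints.
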